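# Beyond Matched Width: What Each Neuron Learns in Multimodal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Disentanglement guarantees for contrastive learning on convex bodies use one output neuron per latent factor and reduce the two views to a single map. In multimodal contrastive learning (MMCL), however, the encoders are separate and the number of factors is unknown. We ask what an individual neuron can then encode. For the $\ell_1$ loss, we show that the answer is governed by the conditional independence graph between the modalities. At any width, if continuous encoders attain the Bayes-optimal loss, no neuron sweeps a common interval along an image variable and a text variable that are conditionally independent. For a Laplace coupling of $M$ possibly dependent factors, we describe all continuous global minimizers at every width above $M$. At width $M+1$, exactly $M$ neurons return the factors. The last is forced to form a modality gap, whose shape determines the latent distribution and the direction of the coupling mechanism. At width $M$, every disentangled solution can be strictly suboptimal.

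## 1 Introduction

Liu et al. (2026) model paired images and texts by two latent vectors joined by an undirected edge, together with variables private to each modality. Their strongest conclusion concerns latents in a convex body: MMCL recovers the individual factors, up to permutation and scaling. Their argument reduces the two encoders to one and applies the theory of Zimmermann et al. (2021). Matthes et al. (2023) extend that theory to non-uniform latents by adding learned offsets to the similarity. *All three analyses rest on a single map whose output dimension equals the latent dimension.* Appendix A discusses further work.

With one encoder, comparing a point with itself leads quickly to an isometry. With two, the loss sees only distances across modalities. Surplus neurons could then respond to unrelated image and text variables and cancel in the total distance. For squared Euclidean distance this really happens. We show that for $\ell_1$ it cannot, and draw the following consequences.

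- *Failure at the Latent Dimension (Sec. 3).* In the convex-body model of Liu et al., discarding a whole factor can beat every disentangled solution of width $M$.
- *A Graphical Law for Neurons (Sec. 4.1).* Bayes-optimal neurons respect the cross-modal conditional independence graph. This requires no parametric model, holds at every width, and is stable under uniform errors.
- *All Minimizers for Laplace Couplings (Sec. 4.2).* Width $M+1$ is necessary and sufficient for Bayes optimality. At that width the minimizer is unique up to isometry and the size of the gap.
- *Orientation of the Edge (Sec. 5).* The gap neuron reveals which modality was generated from the other.

## 2 Generative Model: Coupled Latents and Their Graph

**Data.** Let $\mathcal Z\subset\mathbb R^M$ be bounded, open and convex. The image and text latents $z,z'\in\mathcal Z$ have a positive joint density $p$. The private variables $m,m'$ are independent of each other and of $(z,z')$, and have positive densities on open connected subsets of Euclidean spaces. We observe $x=g_x(z,m)$ and $t=g_t(z',m')$, where $g_x,g_t$ are homeomorphisms onto their images. We assume that the pointwise mutual information

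$$\iota(z,z')=\log\frac{p(z,z')}{p(z)\,p(z')}$$

is bounded and continuous.

**Encoders and loss.** We absorb the learnable temperature $\tau$ into the encoders $f_x,f_t$ and write $u=f_x\circ g_x/\tau$ and $v=f_t\circ g_t/\tau$. Unless stated otherwise, $u,v$ range over all bounded continuous maps into $\mathbb R^D$. We call $D$ the *width* and $(u_j,v_j)$ the $j$-th *neuron*. The score is $s=-\|u-v\|_1$. For $N\ge2$ independent pairs, the loss is

$$\mathcal L_N=-\mathbb E\log\frac{e^{s(x_1,t_1)}}{\sum_k e^{s(x_1,t_k)}}-\mathbb E\log\frac{e^{s(x_1,t_1)}}{\sum_k e^{s(x_k,t_1)}}.$$

Its normalized limit is

$$\mathcal L_\infty=-2\,\mathbb E_{(x,t)}s+\mathbb E_x\log\mathbb E_te^{s}+\mathbb E_t\log\mathbb E_xe^{s}.$$

**The cross-modal graph.** A *fibre of type* $i\ge1$ is obtained by varying the $i$-th factor of one modality while fixing its other variables. A fibre of type $0$ varies only the private variable. A function of two arguments is *additive* if it is a sum of functions of one argument each.

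We call $(i,k)$ a *non-edge* if $\iota$ is additive on $F\times F'$ for every image fibre $F$ of type $i$ and every text fibre $F'$ of type $k$. This says that the two variables are conditionally independent given all the others. Every pair involving type $0$ is a non-edge.

**Laplace couplings.** Our main example, with lengths measured in units of the noise scale, is

$$p(z,z')=\phi(z)\,\psi(z')\,e^{-\|z-z'\|_1}.\tag{1}$$

The potentials $\phi,\psi$ need only be positive and integrable, so the factors may be dependent and non-uniform. Define the bounded continuous functions

$$a(z)=\log\int_{\mathcal Z}\psi(z')e^{-\|z-z'\|_1}dz',\qquad b(z')=\log\int_{\mathcal Z}\phi(z)e^{-\|z-z'\|_1}dz.$$

Then

$$-\iota(z,z')=\|z-z'\|_1+a(z)+b(z').\tag{2}$$

The $\ell_1$ case of the convex-body model of Liu et al. is

$$p(z)=|\mathcal Z|^{-1},\qquad p(z'\mid z)=\frac{e^{-\|z-z'\|_1}}{C(z)},\qquad C(z)=\int_{\mathcal Z}e^{-\|z-z'\|_1}dz'.\tag{3}$$

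It corresponds to $\psi=1$ and $\phi=1/(|\mathcal Z|C)$.

## 3 A First Look: The Latent Dimension Is Not Enough

We start from the known form of the optimal score (van den Oord et al., 2018; see Gupta et al., 2026, for the symmetric loss). Appendix B recalls the proof.

**Lemma 1.** *For $2\le N\le\infty$, a bounded measurable score minimizes $\mathcal L_N$ among all such scores if and only if $s-\iota$ is almost everywhere constant.*

Call $(u,v)$ *$\varepsilon$-lossless* if $|s-\iota-c|\le\varepsilon$ everywhere for some constant $c$, and *lossless* if this holds with $\varepsilon=0$. Whenever a lossless pair of width $D$ exists, the global minimizers of that width are exactly the lossless pairs, for every $N$.

Under (1), the following pair of width $M+1$ is lossless by (2):

$$u=\big(z,\;a(z)+c\big),\qquad v=\big(z',\;-b(z')\big),\qquad c\ge-\inf a-\inf b.\tag{4}$$

Its last neuron accounts for the offsets $a,b$ of all factors at once. This can make it more valuable than a neuron that carries a factor.

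Call a pair of width $M$ *component-wise* if there are permutations $\pi,\pi'$ such that each $u_j$ is a bounded measurable function of $z_{\pi(j)}$ and each $v_j$ is one of $z'_{\pi'(j)}$. Let $\mathrm{MI}(L)$ be the mutual information of model (3) on the interval $(0,L)$.

**Theorem 3.1 (Failure at width $M$).** *There is a function $\kappa>0$ on $(0,\infty)$ with the following property. In model (3) on $\prod_{i=1}^M(0,L_i)$ with $M\ge2$, every component-wise pair exceeds the infimum of $\mathcal L_\infty$ at width $M$ by at least*

$$\sum_i\kappa(L_i)-2\min_i\mathrm{MI}(L_i).$$

*This is positive for cubes of any fixed side once $M$ is large, and for some boxes in every dimension $M\ge2$.*

The proof is in Appendix C.

**Comparison with the earlier guarantee.** The conclusion of Corollary 2 of Liu et al. therefore fails for the two-encoder loss at fixed noise. Their derivation ties the encoders and treats the text marginal as uniform, which their Lemma 3 gives only as the noise vanishes. Theorem 3.1 supplies no numerical threshold, so it does not contradict their simulations at $M=10$.

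## 4 From Scores to Neurons: Identifiability at Every Width

Let $J_j$ be the intersection of the closures of the ranges of $u_j$ and $v_j$. If these closures are disjoint, let $J_j$ be a single point between them. A neuron is *shared* if $J_j$ has positive length, and is a *gap neuron* otherwise.

Write $[y]_J$ for the point of a closed interval $J$ nearest to $y$, and $|J|$ for its length. The *clipped encoders* are $\bar u_j=[u_j]_{J_j}$ and $\bar v_j=[v_j]_{J_j}$. They are computed from the embeddings alone. At most one modality takes values above $J_j$, and at most one takes values below it. Hence

$$\|u-v\|_1=\|\bar u-\bar v\|_1+\|u-\bar u\|_1+\|v-\bar v\|_1.\tag{5}$$

### 4.1 Identifiability Analysis for General Couplings

The key fact is that the coordinates of connected sets in $\ell_1$ cannot cancel. For $A,B\subset\mathbb R^D$, let $A_j,B_j$ be their coordinate projections, and put

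$$\Delta(A,B)=\tfrac12\sup_{u,\tilde u\in A;\;v,\tilde v\in B}\Big|\,\|u-\tilde v\|_1+\|\tilde u-v\|_1-\|u-v\|_1-\|\tilde u-\tilde v\|_1\Big|.$$

This vanishes exactly when the distance is additive on $A\times B$.

**Lemma 2 (No cancellation).** *Let $K_1=1$ and $K_D=1+2(D-1)K_{D-1}(1+K_{D-1})$. If $A,B\subset\mathbb R^D$ are path-connected, then $|A_j\cap B_j|\le K_D\,\Delta(A,B)$ for every $j$.*

**Theorem 4.1 (Neurons respect the graph).** *Let $(u,v)$ be $\varepsilon$-lossless, of any width $D$, and let $(i,k)$ be a non-edge. For every neuron $j$, image fibre $F$ of type $i$, and text fibre $F'$ of type $k$,*

$$|u_j(F)\cap v_j(F')|\le2K_D\,\varepsilon.$$

**Reading the graph.** Fix a neuron of a lossless pair and an interval of positive length. The image variables that can drive the neuron across this interval, and the text variables that can do so, form a complete bipartite subgraph. When the graph is a matching, only one factor can be involved. Consider

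$$p(z,z')=\phi(z)\psi(z')\prod_{i=1}^Mk_i(z_i,z_i'),\tag{6}$$

with unknown positive continuous kernels $k_i$.

**Corollary 1 (One factor per neuron).** *Let $\mathcal Z$ be a box, let $p$ satisfy (6), and let $(u,v)$ be $\varepsilon$-lossless. Each neuron $j$ has an index $i(j)$ such that $\bar u_j$ varies by at most $6M^2K_D\varepsilon$ when $z_{i(j)}$ is fixed, and likewise for $\bar v_j$ when $z'_{i(j)}$ is fixed.*

*If $\varepsilon=0$ and the functions $k_i(r,\cdot)$ are non-proportional for distinct $r$, then the clipped neurons with $i(j)=i$ together form an injective function of $z_i$.*

The proofs are in Appendix D. The constants do not depend on the distribution, the mixing maps or any modulus of continuity.

### 4.2 Identifiability Analysis for Laplace Couplings

For (1) we can describe every minimizer on every convex body.

**Theorem 4.2 (All minimizers).** *Under (1), a pair of any width is lossless if and only if there are a map $w$ and constants $c_x,c_t$ such that, everywhere,*

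$$\bar u(z,m)=\bar v(z,m')=w(z),\qquad\|w(z)-w(z')\|_1=\|z-z'\|_1,$$

$$\|u-\bar u\|_1=a+c_x,\qquad\|v-\bar v\|_1=b+c_t.$$

**Alignment after clipping.** The two encoders need not agree, and they may store private information. Clipping removes both effects and leaves one isometry common to the two modalities. At the smallest possible width, much more is determined.

**Theorem 4.3 (One extra neuron).** *Under (1), no pair of width $D\le M$ is lossless. For $D=M+1$ and every $2\le N\le\infty$, the global minimizers of $\mathcal L_N$ are exactly the pairs (4), up to a signed permutation and a translation applied to both encoders.*

Both theorems are proved in Appendix E. Thus the permutation identifiability sought by Liu et al. holds once a single neuron is added. It needs no uniformity, independence or differentiability, and no change to the loss.

### 4.3 Identifiability Analysis for Other Distances

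Earlier guarantees treat all $\ell_\alpha$ distances with $\alpha\ne2$ alike. With separate encoders and free width, they behave differently.

**Theorem 4.4.** *Replace the score by $-\delta(u-v)$.*

1. *If $\delta=\|\cdot\|_\alpha^\alpha$ and $\alpha>0$ is not an even integer, then Theorem 4.1 and the first part of Corollary 1 hold with $\varepsilon=0$ for $u,v$ of class $C^{\lceil\alpha\rceil}$.*
2. *If $\delta=\|\cdot\|_\alpha^\alpha$ with $\alpha$ even, and both private variables have positive dimension, then any lossless pair can be widened by smooth neurons to a lossless pair violating Theorem 4.1.*
3. *If $\delta=\|\cdot\|_\alpha$ with $1<\alpha<\infty$, and $\delta$ also replaces $\|\cdot\|_1$ in (1), then no locally Lipschitz pair of any width is lossless.*

See Appendix F.

## 5 From Neurons to Mechanisms: Orienting the Undirected Edge

Within (1), say that the mechanism runs *from image to text* if $p(z'\mid z)=e^{-\|z-z'\|_1}/C(z)$, with any law for $z$. Define the opposite direction symmetrically.

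**Corollary 2.** *Under (1), take a global minimizer of width $M+1$. The set of image embeddings and the set of text embeddings determine $p$, up to a common signed permutation and translation of the latents. The mechanism runs from image to text exactly when $a-\log C$ is constant, and from text to image exactly when $b-\log C$ is constant. In model (3), only the first holds.*

The proof is in Appendix E.3.

**What the gap records.** By (4), the embeddings form two surfaces that face each other over a copy of $\mathcal Z$. The surface of the cause has a shape fixed by $\mathcal Z$ alone. The surface of the effect records the distribution of the cause. Reading these shapes requires neither the pairing nor the frequencies of the embeddings.

## 6 Examples: The Scope of the Assumptions

**Continuity is needed.** For arbitrary binary functions $\chi(x),\chi'(t)$, append $(\chi,\chi)$ to $u$ and $(\chi',1-\chi')$ to $v$. This adds exactly $1$ to every distance, so discontinuous shared neurons can encode anything.

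**Clipping is needed.** Append $(\theta(m),1-\theta(m))$ to $u$ and $(0,0)$ to $v$, where $\theta$ is continuous with values in $[0,1]$. The pair stays lossless and stores private information in gap neurons.

**The box is needed in Corollary 1.** On the triangle $\{z_1,z_2>0,\ z_1+z_2<2\}$, the map

$$w(z)=\big(\min(z_1,1),\ \min(z_2,1),\ (z_1-1)_+-(z_2-1)_+\big)$$

is an $\ell_1$ isometry. Using it in place of $z$ and $z'$ in (4) gives a global minimizer. Its third neuron carries two factors that are never large together, as in the antipodal superposition of Elhage et al. (2022).

**Lossless couplings are dense in (6).** Suppose each $\log k_i$ is continuous on the closed square, and approximate it by a polynomial. Up to additive terms, a product $h(z_i)h'(z_i')$ equals $-\frac12(h-h')^2$. Moreover,

$$y^2+R^2=\int_{-R}^R|y-c|\,dc\qquad(|y|\le R).$$

Riemann sums therefore approximate $\log k_i$ uniformly by minus a finite sum of neuron distances, plus additive terms. The approximating law has a lossless pair, in which one gap neuron absorbs the additive terms.

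## 7 Conclusion and Discussions

With an $\ell_1$ score, surplus width cannot hide interactions that are absent from the cross-modal graph. For Laplace couplings this yields all continuous minimizers above width $M$, and gives the modality gap a precise role.

These are population results about distance scores. They do not cover cosine similarity or training dynamics, and we report no experiments. The stability bounds use uniform error rather than excess loss. The constant $K_D$ grows doubly exponentially, so the density statement in Section 6 does not imply disentanglement for every kernel. The optimal growth of $K_D$ remains open, as does the form of the minimizers at width $M$.

# Appendix

## A Related Work

**Disentanglement from distance-based couplings.** Klindt et al. (2021) identify factors from Laplace transitions, and Zimmermann et al. (2021) treat contrastive learning on convex bodies. The closest work is Matthes et al. (2023). Their data model contains (1), they identify the offsets $a,b$, and they note that omitting offsets imposes an assumption on the data. They learn the offsets with separate heads, and state permutation identifiability for a shared encoder of width $M$.

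Storing an offset in an extra coordinate is a familiar device (Bachrach et al., 2014), so the existence of (4) is unsurprising. What is new here is the converse, at arbitrary width and with no neuron assigned a role in advance.

**Multimodal theory.** Daunhawer et al. (2023) identify shared variables as a block. Gui et al. (2025) study intrinsic dimension in wide embeddings, and Gupta et al. (2026) compare different optimal models. These results do not concern individual neurons. Liang et al. (2022) documented the modality gap, and Cai et al. (2026) show how differing conditional laws can sustain it. Zhang et al. (2024) relate representations to a latent Markov network, using several environments and a sparsity constraint. Orienting an edge through a restricted family of mechanisms follows the approach of Hoyer et al. (2008).

**Geometry.** Formula (8) below is the usual decomposition of $\ell_1$ into cuts (Deza and Laurent, 1997). The even exponents in Theorem 4.4 are also the exceptions in Rudin's (1976) equimeasurability theorem. We know of no earlier form of Lemma 2.

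## B The Proof of Lemma 1

For finite $N$, place the partner of an image at a uniformly random position among $N-1$ independent texts. The posterior of that position is the softmax of $\iota$. The first term of $\mathcal L_N$ is its cross-entropy against the softmax of $s$. Since $p>0$, this term is minimal exactly when $s-\iota$ is almost everywhere a function of the image alone. Likewise, the second term is minimal exactly when $s-\iota$ is a function of the text alone. Both hold exactly when $s-\iota$ is constant.

For $N=\infty$, let $\Lambda(x)=\log\mathbb E_te^s$ and $\Lambda'(t)=\log\mathbb E_xe^s$. Writing $P$ for the law of a pair, we have

$$\mathcal L_\infty+2\,\mathbb E\iota=\mathrm{KL}\big(P\,\|\,e^{s-\iota-\Lambda}P\big)+\mathrm{KL}\big(P\,\|\,e^{s-\iota-\Lambda'}P\big).\tag{7}$$

Both tilted measures are probability measures, and the same conclusion follows. ∎

## C The Proof of Theorem 3.1

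For model (3) on $(0,L)$, define $\kappa(L)$ as the infimum of $\mathcal L_\infty+2\,\mathrm{MI}(L)$ over bounded measurable scalar encoders $u(z),v(z')$.

**Step I: $\kappa(L)>0$.** Suppose the excess tends to zero along $(u^n,v^n)$. By (7) and Pinsker's inequality, a subsequence satisfies

$$s_n-\iota-\Lambda_n(z)\to0,\qquad s_n-\iota-\Lambda_n'(z')\to0$$

almost everywhere. Subtract the two limits and fix a typical $z'$. This gives constants $c_n$ with $\Lambda_n-c_n\to0$ almost everywhere. Thus, almost everywhere,

$$|u^n(z)-v^n(z')|+c_n\to|z-z'|+a(z)+b(z').$$

For almost every tuple $r_-<r_0<r_1<r_2<r_3<r_+$, convergence holds at all eight pairs $(r_k,r_\pm)$. Put $y_k=u^n(r_k)$ and $y_\pm=v^n(r_\pm)$.

The difference $|y_k-y_-|-|y_k-y_+|$ tends to $2r_k$ plus a constant independent of $k$. For large $n$ it is therefore strictly increasing in $k$. As a function of $y_k$, this difference equals its minimum or its maximum outside the open interval between $y_-$ and $y_+$. So $y_1$ and $y_2$ lie inside that interval.

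The sum $|y_k-y_-|+|y_k-y_+|$ is then the same for $k=1,2$. Passing to the limit gives $a(r_1)=a(r_2)$. This is impossible for almost every tuple, because $a(r)=\log(2-e^{-r}-e^{r-L})$.

**Step II: comparison.** On a box, the pairs $(z_i,z_i')$ are independent. The loss of a component-wise pair is therefore the sum of the scalar losses of its neurons.

If $\pi(j)=\pi'(j)=i$, neuron $j$ contributes at least $\kappa(L_i)-2\,\mathrm{MI}(L_i)$. If $\pi(j)=i\ne\pi'(j)$, its inputs are independent, so it contributes at least $0$ by (7). Constant encoders show that $0\ge\kappa(L_i)-2\,\mathrm{MI}(L_i)$. The total is thus at least

$$\sum_i\big(\kappa(L_i)-2\,\mathrm{MI}(L_i)\big).$$

Now discard a factor $i_0$ and apply (4) to the others. This pair has width $M$ and loss $-2\sum_{i\ne i_0}\mathrm{MI}(L_i)$, which proves the bound.

For a cube, the bound is positive once $M>2\,\mathrm{MI}(L)/\kappa(L)$. On $(0,L)$ we have $e^{-L}/L\le p(z'\mid z)\le e^L/L$, so $\mathrm{MI}(L)\le2L$. For any $M\ge2$, it therefore suffices to take $L_2<\kappa(L_1)/4$. ∎

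## D The Proof of Identifiability for General Couplings

### D.1 The Proof of Lemma 2 and Theorem 4.1

**Proof sketch.** We induct on $D$. After clipping, the induction hypothesis forces $A$ and $B$ to nearly meet at both ends of an overlap. These two near-meetings make $\Delta$ large.

**Step I: reductions.** Write $\omega_j(A,B)=|A_j\cap B_j|$ and $\Delta=\Delta(A,B)$. The contribution of coordinate $j$ to the signed expression defining $\Delta$, including the factor $\frac12$, is

$$\int_{\mathbb R}\big(\mathbf 1_{u_j>c}-\mathbf 1_{\tilde u_j>c}\big)\big(\mathbf 1_{v_j>c}-\mathbf 1_{\tilde v_j>c}\big)\,dc.\tag{8}$$

The projections are intervals, so the integrand vanishes outside $A_j\cap B_j$. Hence (8) is at most $\omega_j$ in absolute value.

The case $D=1$ follows by taking $u=v$ and $\tilde u=\tilde v$ in $A\cap B$. Let $D\ge2$ and $K=K_{D-1}$. Deleting coordinate $k$ and applying the induction hypothesis gives

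$$\omega_j(A',B')\le K\big(\Delta+\omega_k(A',B')\big)\qquad(j\ne k)\tag{9}$$

for all path-connected $A'\subset A$ and $B'\subset B$.

By symmetry we only need to bound $\omega_1$. Every compact subinterval of $A_1\cap B_1$ is traversed by a path in each set, so we may assume that $A$ and $B$ are compact. If some $A_k\cap B_k$ is empty, the bound is trivial or follows from (9).

Otherwise, clip each coordinate $k$ to $J_k=A_k\cap B_k$. This preserves path-connectedness, the overlaps and (8). We may therefore assume $A_k=B_k=J_k$ for all $k$, and (9) holds for these sets too. If $|J_1|\le K\Delta$ we are done. Otherwise fix $\ell$ with $K\Delta<\ell\le|J_1|$.

**Step II: the sets nearly meet.** Choose $u\in A$ and $v\in B$ with $u_1=v_1=\min J_1$. Follow a path in $A$ from $u$ until its first coordinate first reaches $\min J_1+\ell$, and call its image $A'$. Define $B'$ from $v$ in the same way. Then

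$$\omega_1(A',B')=\omega_1(A',B)=\omega_1(A,B')=\ell.$$

Fix $k\ge2$. Since $\ell>K\Delta$, inequality (9) gives $\omega_k(A',B')>0$, so $A'_k$ meets $B'_k$. Applying (9) to $(A',B)$ with coordinate $1$ deleted gives

$$|A_k'|=\omega_k(A',B)\le K(\Delta+\ell).$$

The same bound holds for $|B_k'|$. Hence $|u_k-v_k|\le2K(\Delta+\ell)$, and

$$\|u-v\|_1\le2(D-1)K(\Delta+\ell).$$

**Step III: conclusion.** The same estimate holds for points $\tilde u\in A$ and $\tilde v\in B$ with first coordinate $\max J_1$. Both $\|u-\tilde v\|_1$ and $\|\tilde u-v\|_1$ are at least $|J_1|$. Therefore

$$\Delta\ge|J_1|-2(D-1)K(\Delta+\ell).$$

Letting $\ell\downarrow K\Delta$ proves Lemma 2.

For Theorem 4.1, the sets $u(F)$ and $v(F')$ are path-connected. On $F\times F'$ the distance is within $\varepsilon$ of an additive function, so $\Delta(u(F),v(F'))\le2\varepsilon$. Lemma 2 now applies. ∎

### D.2 The Proof of Corollary 1

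Put $\eta=2K_D\varepsilon$. Under (6), every pair other than $(i,i)$ with $i\ge1$ is a non-edge. Clipped gap neurons are constant, so fix a shared neuron $j$. Call type $i$ *active* if $\bar u_j$ or $\bar v_j$ varies by more than $3M\eta$ on some fibre of that type.

**Step I: an active type controls an interval.** Suppose an image fibre $F$ makes $i$ active; the text case is symmetric. Choose a compact interval $I_0\subset u_j(F)$ in the interior of $J_j$ with $|I_0|>3M\eta$.

Take two text points at which $v_j$ equals the endpoints of $I_0$. They are joined by a chain of $M+1$ fibres, one of each type, whose images cover $I_0$. By Theorem 4.1, each of the $M$ fibres of type other than $i$ covers at most $\eta$ of it. So there is a compact interval $I$ with $|I|>2M\eta$ that is covered by fibres of type $i$ in both modalities. In particular, $i\ne0$.

By Theorem 4.1 again, $[u_j]_I$ varies by at most $\eta$ on every image fibre of another type. It thus varies by at most $M\eta$ on each slice $\{z_i=r\}$. Consequently, there is one such slice on which $u_j\le\min I+M\eta$, and another on which $u_j\ge\max I-M\eta$.

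**Step II: at most one type is active.** Suppose $k\ne i$ is also active, with interval $I'$. In a box, every slice for $i$ meets every slice for $k$. Hence

$$\max I'-\min I\le2M\eta,\qquad\max I-\min I'\le2M\eta.$$

Adding gives $|I|+|I'|\le4M\eta$, a contradiction.

Let $i(j)$ be the active type, or any factor if no type is active. Two points with the same $i(j)$-th factor are joined by $M$ fibres of inactive types. The variation between them is at most $3M^2\eta$, as claimed.

Finally, let $\varepsilon=0$, and suppose the clipped neurons assigned to $i$ agree at $z_i=r$ and $z_i=\tilde r$. Take points $z,\tilde z$ with these $i$-th coordinates that are otherwise equal. They have the same $\bar u$, so (5) shows that $\iota(z,\cdot)-\iota(\tilde z,\cdot)$ is constant. Thus $k_i(r,\cdot)$ and $k_i(\tilde r,\cdot)$ are proportional, and $r=\tilde r$. ∎

## E The Proof of Identifiability for Laplace Couplings

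### E.1 The Proof of Theorem 4.2

Sufficiency follows from (2) and (5). For necessity, let $(u,v)$ be lossless and fix a shared neuron $j$.

**Step I: intervals of levels that read one factor.** Let $G\subset J_j$ be any nonempty open interval. Since $\mathcal Z$ is open and convex, any two latent points of one modality are joined by a finite chain of fibres. So the image of some image fibre $F$ contains an open subinterval of $G$. Repeating this argument on the text side gives a text fibre $F'$ and a nondegenerate compact interval

$$I\subset G\cap u_j(F)\cap v_j(F').$$

By Theorem 4.1, $F$ and $F'$ have the same type $i\ge1$. The same theorem shows that $[u_j]_I$ and $[v_j]_I$ are constant on fibres of all other types. Each slice $\{z_i=r\}$ is connected by chains of such fibres. Therefore

$$[u_j]_I=\gamma(z_i),\qquad[v_j]_I=\tilde\gamma(z_i'),$$

where $\gamma,\tilde\gamma$ map the projection $\mathcal Z_i$ continuously onto $I$.

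**Step II: $\gamma=\tilde\gamma$.** Fix $r\in\mathcal Z_i$. Let $P_-$ and $P_+$ be the images under $\gamma$ of $\mathcal Z_i\cap(-\infty,r]$ and $\mathcal Z_i\cap[r,\infty)$. Define $Q_\pm$ likewise from $\tilde\gamma$.

Each of these two parts of $\mathcal Z_i$ is a countable union of projections of segments in $\mathcal Z$ parallel to the $i$-th axis. On a product of two segments from opposite parts, $z_i-z_i'$ does not change sign, so (2) is additive. By Lemma 2, the sets $P_-\cap Q_+$ and $P_+\cap Q_-$ are null. Since $P_-\cup P_+=Q_-\cup Q_+=I$, it follows that

$$P_-\cap P_+,\qquad Q_-\cap Q_+,\qquad P_-\triangle Q_-$$

are null for every $r$.

If $\gamma$ were not monotone, there would be $r_1<r<r_2$ with $\gamma(r)$ strictly above both $\gamma(r_1)$ and $\gamma(r_2)$, or strictly below both. Then $P_-\cap P_+$ would have positive length. So $\gamma$ is monotone, and so is $\tilde\gamma$.

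It follows that $P_-$ runs from one endpoint of $I$ to $\gamma(r)$, and $Q_-$ from one endpoint to $\tilde\gamma(r)$. Choosing $r$ with $\gamma(r)$ interior to $I$ shows that these endpoints agree. The equality $|P_-|=|Q_-|$ then gives $\gamma(r)=\tilde\gamma(r)$ for all $r$.

**Step III: the common isometry.** Suppose $\bar u_j(z,m)\ne\bar v_j(z,m')$, and take $G$ strictly between these values. Then $\gamma(z_i)$ and $\tilde\gamma(z_i)$ are opposite endpoints of $I$, contradicting Step II. Clipped gap neurons agree trivially. Thus $\bar u(z,m)=\bar v(z,m')=w(z)$ for all $z,m,m'$.

By (2) and (5), the function $\|w(z)-w(z')\|_1-\|z-z'\|_1$ is additive. It is also symmetric and vanishes on the diagonal, so it is zero. What remains of (5) says that

$$(\|u-\bar u\|_1-a)+(\|v-\bar v\|_1-b)$$

is constant. The two terms have separate arguments, so each is constant. ∎

### E.2 The Proof of Theorem 4.3

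**Step I: both modalities are clipped at some point.** The integral defining $e^a$ is a $C^1$ function on all of $\mathbb R^M$, with

$$\partial_1e^{a(z)}=\int_{\mathcal Z}\operatorname{sgn}(z_1'-z_1)\,\psi(z')e^{-\|z-z'\|_1}dz'.$$

This is positive at any point of $\overline{\mathcal Z}$ with least first coordinate. The same holds for $b$. So $\partial_1a>0$ and $\partial_1b>0$ on a nonempty open set $O\subset\mathcal Z$.

Let $(u,v)$ be lossless. By Theorem 4.2, the nonnegative functions $\|u-\bar u\|_1$ and $\|v-\bar v\|_1$ equal $a+c_x$ and $b+c_t$. They have no minimum in $O$, so both are positive there.

**Step II: counting neurons.** The isometry $w$ is Lipschitz, so Rademacher's theorem gives a point $z\in O$ at which it is differentiable. Its derivative there is a linear isometry and hence has at least $M$ nonzero rows. For each such row $j$, the value $w_j(z)$ is interior to $J_j$, so neither $u_j$ nor $v_j$ is altered by clipping at $z$. Step I requires a further neuron, which proves $D\ge M+1$.

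Let $D=M+1$. By Step I, both values of the remaining neuron at $z$ lie outside its interval $J$, necessarily on opposite sides. They have the same clipped value, so $J$ is a point. Thus this is a gap neuron.

**Step III: the other neurons.** The other $M$ coordinates of $w$ form an isometry from $\mathcal Z$ into $\ell_1^M$. Its image is open by invariance of domain. Mankiewicz (1972) proved that an isometry from an open connected subset of a real normed space onto an open subset of another extends to an affine isometry. A linear isometry of $\ell_1^M$ permutes the vertices of the unit ball, so it is a signed permutation.

These $M$ coordinates have open ranges and are therefore never altered by clipping. The gap neuron alone carries $a+c_x$ and $b+c_t$, on opposite sides of the point $J$. This is (4), up to a common signed permutation and translation. Conversely, (4) is lossless, and Lemma 1 completes the proof. ∎

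### E.3 The Proof of Corollary 2

In (4), the gap neuron is the only one whose two ranges do not overlap in an interval. Deleting it gives $\mathcal Z$. Orient it so that images lie above texts. The heights of the two sets then give $a$ and $-b$ up to constants.

The operator $1-\partial^2$ sends $e^{-|r|}$ to twice the Dirac mass. Hence, as distributions on $\mathcal Z$,

$$\prod_i(1-\partial_i^2)\,e^a=2^M\psi,\qquad\prod_i(1-\partial_i^2)\,e^b=2^M\phi.$$

This determines $\phi$ and $\psi$ up to scale, and normalization determines $p$.

We have $p(z'\mid z)=\psi(z')e^{-\|z-z'\|_1-a(z)}$. So the mechanism runs from image to text exactly when $\psi$ is almost everywhere constant. By the definition of $a$ and the first identity above, this is equivalent to $a-\log C$ being constant. The opposite direction is symmetric. In (3), $\psi=1$, while $\phi\propto1/C$ is nonconstant by Step I of Appendix E.2. ∎

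## F The Proof of Theorem 4.4

**Part 1.** Let $n=\lceil\alpha\rceil$. Suppose that neuron $1$ has an overlap of positive length on two fibres whose types form a non-edge. Restricting to smooth paths in those fibres gives $C^n$ curves $U(r)$ and $V(r')$ whose first coordinates overlap, and for which

$$H(r,r')=\sum_j|U_j(r)-V_j(r')|^\alpha$$

is additive. By Sard's theorem in one dimension, we may shift the parameters so that $U_1(0)=V_1(0)$, with both derivatives nonzero.

Let $p_j,q_j$ be the derivatives of $U_j,V_j$ at $0$, and put

$$S=\{j:U_j(0)=V_j(0)\},\qquad G(r,r')=\sum_{j\in S}|p_jr-q_jr'|^\alpha.$$

The terms of $H$ outside $S$ are $C^n$ near the origin. Let $T$ be the Taylor polynomial of degree $n$ of their sum. For fixed $(r,r')$, as $h\downarrow0$,

$$H(hr,hr')=h^\alpha G(r,r')+T(hr,hr')+o(h^\alpha).$$

Write $\square H(r,r')=H(r,r')-H(r,0)-H(0,r')+H(0,0)$. Additivity gives $\square H=0$. Hence $\square G$ is a pointwise limit of polynomials of degree at most $n$, and is itself a polynomial.

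The point $(q_1,p_1)$ lies off the axes. Near it, $\square G$ is a smooth function plus $c\,|p_1r-q_1r'|^\alpha$ with $c\ge1$. Indeed, every term of $G$ that vanishes at this point is a nonnegative multiple of the term $j=1$. Since $\alpha$ is not an even integer, this function is not smooth, a contradiction.

The first part of Corollary 1 follows, because its proof used only Theorem 4.1.

**Part 2.** For even $\alpha$, Hilbert's identity provides a real matrix $W$ with four columns such that $\|Wy\|_\alpha=\|y\|_2$ for all $y\in\mathbb R^4$ (see Reznick, 1992). After rotating $y$ and reordering rows, we may assume that the first row has no zero entry.

Choose smooth functions $\theta(m)$ and $\theta'(m')$ whose ranges contain a full period. Append

$$W(\cos\theta,\sin\theta,0,0)^{\top}\ \text{ to }u,\qquad W(0,0,\cos\theta',\sin\theta')^{\top}\ \text{ to }v.$$

This adds the constant $2^{\alpha/2}$ to $\delta(u-v)$, so the pair stays lossless. Yet the first new neuron sweeps a neighborhood of $0$ along private fibres of both modalities.

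**Part 3.** Fix the private variables, and define $a,b$ using $\|\cdot\|_\alpha$. Losslessness means that

$$\|u(z)-v(z')\|_\alpha=\|z-z'\|_\alpha+a(z)+b(z')+c.$$

Suppose $u(z)\ne v(z)$. Take the alternating sum of this identity over the four pairs formed from $z$ and $z+he_1$. The right side has absolute value $2|h|$. The left side is $o(h)$, because the norm is differentiable away from $0$ and the encoder increments are $O(h)$. This contradiction shows that $u=v$.

The diagonal now shows that $a+b$ is constant, and symmetry shows that $a-b$ is constant. So $a$ is constant. However, $\|z-z'\|_\alpha$ has a negative derivative in $z_1$ whenever $z_1<z_1'$. As in Step I of Appendix E.2, this gives $\partial_1a>0$ somewhere in $\mathcal Z$, a contradiction. ∎
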